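# Containment and Minimal Unions of Pattern Languages with Two and Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Patterns are strings of constants and variables, and the language of a pattern consists of its instances under nonempty substitutions. To infer a union of $k$ pattern languages from positive data consistently and conservatively, a learner must find a minimal such union containing its examples. Arimura, Shinohara and Otsuki sought subclasses of patterns for which this takes polynomial time, and gave one-variable patterns over large alphabets as an example. We determine what happens with more variables. Our main theorem is that containment of an arbitrary pattern language in a finite union of two-variable pattern languages is decidable. Minimal unions of two-variable patterns are therefore computable. Finding one is nevertheless NP-hard for every fixed $k\ge4$ and every alphabet of five or more letters, however large. With three variables, containment in a union is undecidable, and for large fixed $k$ no algorithm finds minimal unions.

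## 1 Introduction

In inductive inference from positive data [Gol67], a learner sees members of an unknown language and must converge to a description of it. Positive examples never refute a hypothesis that is too large, so it is natural to conjecture a minimal language containing the examples. Finding one is called the *minl problem*.

Pattern languages [Ang80] are a standard class for this strategy. The pattern $0x1x$, for instance, defines the strings $0w1w$ with $w$ nonempty. Wright [Wri89] proved that unions of at most $k$ pattern languages are inferable for each $k$. His theorem supplies neither an efficient learner nor an algorithm for the corresponding problem, $k$-minl.

Arimura, Shinohara and Otsuki [ASO94] looked for subclasses whose unions can be inferred in polynomial time. Their algorithm finds a set of patterns that is minimal with respect to substitution. This solves $k$-minl whenever containment of unions agrees with the substitution order, and they used large alphabets to secure the agreement. They treated regular patterns, in which no variable is repeated, with at most $m$ variables and more than $2km$ letters. Sato, Mukouchi and Zheng [SMZ98] later removed the dependence on $m$. For repeated variables, [ASO94, Theorem 7.1] states, with details deferred, that unions of $k$ one-variable pattern languages are polynomial time inferable over more than $k$ letters.

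The natural common extension of these two classes consists of all patterns with at most $m$ distinct variables. Membership is still decidable in polynomial time, but containment is no longer governed by substitution. Angluin [Ang80] observed that $L(0x10xx1)\subseteq L(yyz)$ over $\{0,1\}$, although the first pattern is not an instance of the second.

Containment of pattern languages is undecidable in general [JSSY93], and also over each fixed alphabet of two or more letters [FR10]. Bremer and Freydenberger [BF12] proved undecidability with a bounded number of variables, the bound for the containing pattern being in the thousands. Finite unions were studied in [KMPS95]. The closest result for few variables is Durnev's theorem that the positive $\forall\exists^3$ theory of a free semigroup is undecidable [Dur95]. To our knowledge, decidability was open even for containment in a single two-variable pattern language.

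We locate both the limit of efficiency and the limit of computability, as Figure 1 shows.

| Variables per pattern | Containment in a finite union | $k$-minl |
|---|---|---|
| 1 | decidable (also by Theorem 3.1) | polynomial time over more than $k$ letters [ASO94] |
| 2 | **decidable** (Theorem 3.1) | **computable** (Corollary 3.6), but **NP-hard** for $k\ge4$ over five or more letters (Theorem 4.1) |
| 3 or more | undecidable (Theorem 5.1; cf. [Dur95]) | **not computable** for large $k$ (Theorem 5.1) |

Figure 1: Unions of pattern languages, classified by the number of variables in each pattern.

The decision procedure rests on the following observation. When a two-variable pattern matches a string, the left end of its first variable and the right end of its last variable are tied to the ends of the string. Only one left end and one right end can move. We classify their possible positions and show that random insertions defeat all accidental matches. Non-containment then has a witness that can be described in Presburger arithmetic.

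Some tools are borrowed. Replacing a long, uniquely occurring factor by a new symbol goes back to Merzlyakov [Mer66] and is also used for word equations [KMP00]. The header in Section 4 iterates Angluin's example in the manner of Zimin words. Section 5 describes faulty computations by patterns, as in [JSSY93, BF12]. Its containment statement should be viewed as a variant of Durnev's theorem, and the new point there is the statement about $k$-minl.

## 2 Preliminaries

We fix notation and recall the connection between inference and minl.

### 2.1 Patterns and their unions

Let $\Sigma$ be a finite alphabet with at least two letters. We write $|\cdot|$ for both length and cardinality. A string has *period* $j\ge1$ if any two of its letters at distance $j$ agree. Two strings are *comparable* if one is a prefix of the other.

A *pattern* is a nonempty string of letters and variables. It is an *$m$-variable pattern* if at most $m$ distinct variables occur in it, each any number of times. We write $p\preceq q$ if $p$ results from $q$ by substituting nonempty patterns for variables. Put $L(q)=\{w\in\Sigma^+\mid w\preceq q\}$ and $L(Q)=\bigcup_{q\in Q}L(q)$. The result of substituting $Y,Z$ for the two variables of $q$ is written $q(Y,Z)$.

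### 2.2 Inference and minimal unions

Fix $\Sigma$, $k$ and $m$. A *$k$-minl* of a finite nonempty set $S\subseteq\Sigma^+$ is a set $H$ of at most $k$ $m$-variable patterns such that $S\subseteq L(H)$ and no such set $H'$ satisfies $S\subseteq L(H')\subsetneq L(H)$.

An inference machine reads an enumeration of a target union and outputs a set of at most $k$ $m$-variable patterns after each example. It must converge to a set defining the target. It is *consistent* if each hypothesis covers the examples read, and *conservative* if it changes a hypothesis only on an example outside it. As in [ASO94], the class is *polynomial time inferable* if it has a consistent, conservative machine with polynomial update time.

**Theorem 2.1 ([Wri89, MSW91])** *There are no infinite sequences $w_0,w_1,\ldots$ of strings and $L_1,L_2,\ldots$ of unions of at most $k$ pattern languages with $w_0,\ldots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i$.*

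Consequently every language $K$ has a finite *characteristic subset* $S_0$: each union of at most $k$ pattern languages that contains $S_0$ contains $K$. Otherwise we could construct the forbidden sequences step by step.

**Lemma 2.2** *Unions of at most $k$ $m$-variable pattern languages have a consistent, conservative inference machine iff a $k$-minl is computable. They are polynomial time inferable iff a $k$-minl is computable in polynomial time.*

*Proof.* The "if" parts follow from Theorem 2.1 above and [ASO94, Theorem 2.1]: recompute a $k$-minl whenever the hypothesis fails. Conversely, feed $S$ to the machine and take its hypothesis $H$. If $S\subseteq L(H')\subsetneq L(H)$, continue with an enumeration of $L(H')$. The machine never abandons $H$, so it fails on $L(H')$. □

## 3 Containment in unions of two-variable pattern languages

This section proves the main theorem.

**Theorem 3.1** *Given $\Sigma$, an arbitrary pattern $p$ and a finite set $Q$ of two-variable patterns, it is decidable whether $L(p)\subseteq L(Q)$.*

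Let $k=|Q|$, and let $\ell\ge2$ bound the lengths of the members of $Q$. For a string $s$, let $s^\circ$ be $s$ without its first and last $\ell$ letters. It is empty if $s$ is too short.

### 3.1 Holes and offcuts

A *hole* is a new letter outside $\Sigma$. A pattern *matches* a string, possibly with holes, if the string results from substituting nonempty strings, possibly with holes. We say that $Q$ *misses* a string if no member of $Q$ matches it. A match survives when each hole is replaced throughout by a nonempty string.

A *context* is an expression
$$C[x]=c_0xc_1x\cdots xc_n\qquad(1\le n\le|p|),$$
where the strings $c_h$ may contain holes and may be arbitrarily long. Let $\xi$ be a hole not in $C$, let $u,v\in\Sigma^*$, and consider a match
$$q(Y,Z)=C[u\xi v].\tag{1}$$

If a value $V\in\{Y,Z\}$ contains $\xi$, let $V_L$ be its part before the first $\xi$ and $V_R$ its part after the last. If $|V_L|<|u|$, then $u=tV_L$ for some $t$, which we call the *left offcut* of $V$. Otherwise the left offcut is empty. The *right offcut*, a suffix of $v$, is defined symmetrically. The left offcut of the first variable of $q$ is shorter than $\ell$, and so is the right offcut of the last variable.

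For example, if $C[x]=0x10xx1$, then $C[1\xi]=(01\xi1)(01\xi1)(\xi1)$ is matched by $yyz$, and the value of $z$ has left offcut $1$.

**Lemma 3.2** *In (1), let $u=u_1u_2$ and $v=v_2v_1$, where all left offcuts are prefixes of $u_1$ and all right offcuts are suffixes of $v_1$. Then $q$ matches $C[u_1s_1v_1]$ for every nonempty $s_1$, in such a way that each value that contained $\xi$ now contains $s_1$.*

*Proof.* Each of the $n$ disjoint occurrences of $u_2\xi v_2$ lies inside an occurrence of $Y$ or $Z$. Replace this factor by $s_1$ throughout $Y$ and $Z$. □

The next lemma is where we use the restriction to two variables. Put $\kappa=(2|p|+2\ell+5)^6+\ell|p|$.

**Lemma 3.3** *For each context $C$ and $q\in Q$ there is a set $E$ of at most $\kappa$ strings, independent of $u$ and $v$, with the following property. Suppose that in (1) the value $Z$ has a left offcut $t$ such that $t^\circ$ has no period $\le\ell$. Then $y$ is the first variable of $q$, and one of the following holds.*

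*(a) $t\in E$.*

*(b) $q=r(ydz)$ for a one-variable pattern $r$ and a suffix $d$ of $t$.*

*(c) Write $q=r_0zr_1z\cdots zr_g$ with $r_j\in(\Sigma\cup\{y\})^*$. Then $y$ occurs at least twice in $r_0r_g$, we have $r_0(Y)=c_0t$, and $r_g(Y)$ is a suffix of $vc_n$.*

*Proof.* Since $|t|>\ell$, the variable $z$ is not first. We shall use the following observation.

(∗) Suppose $|d|,|d'|\le\ell$ and $|Vd|\ge|t|-\ell$. If each of $Vd$ and $Vd'$ is a suffix of $t$ or has $t$ as a suffix, then $d=d'$.

Indeed, if $|d|\ne|d'|$, the two placements of $V$ against $t$ differ by a shift of at most $\ell$, and the one further left covers $t^\circ$. That shift would be a period of $t^\circ$. So $d$ and $d'$ are suffixes of $t$ of equal length.

We calculate in the free group on all letters. Put into $E$ every string equal to a product of at most six factors $c_h^{\pm1}$ or $d^{\pm1}$, where $d$ is a maximal constant block of $q$. At most $\ell n$ further strings are added below.

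*Case 1: $Y$ contains $\xi$.* For $V\in\{Y,Z\}$ put $\lambda_V=V_Lu^{-1}$ and $\rho_V=v^{-1}V_R$. Then $\lambda_Z=t^{-1}$. Let $W$ be the value of the last variable, and let $d_0,d_*$ be the initial and final constant blocks of $q$. Cutting (1) at the letters $\xi$ gives
$$d_0\lambda_Y=c_0,\qquad \rho_Wd_*=c_n.$$
Any two consecutive variable occurrences, with values $V,V'$ and separated by a constant block $d$, give an equation
$$\rho_V\,d\,\lambda_{V'}=c_h$$
for some $h$. Regard it as an edge between the symbols $\rho_V$ and $\lambda_{V'}$. If $\lambda_Z$ is connected to $\lambda_Y$ or $\rho_W$, it reaches one of them in at most two edges. Solving the equations along this path gives $t\in E$.

Suppose it is connected to neither. The first $z$ follows a $y$, so $\lambda_Z$ is adjacent to $\rho_Y$. Hence the last variable is $z$, and no two consecutive variable occurrences are equal. The variables of $q$ therefore read $y,z,\ldots,y,z$. Each factor $ydz$ with $d$ constant gives $Y_Rd=vc_ht$ for some $h$. By (∗), all these blocks $d$ are the same suffix of $t$. This is (b).

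*Case 2: $Y$ does not contain $\xi$.* Write $q$ as in (c). Cutting at the letters $\xi$ gives
$$r_0(Y)=c_0t,\qquad Z_Rr_g(Y)=vc_n,\qquad Z_Rr_j(Y)=vc_ht\quad(0<j<g),$$
where $h$ depends on $j$. If $y$ occurs at least twice in $r_0r_g$, we have (c). Otherwise $r_0=d_0yd$ and $r_g=d_*$ with $d_0,d,d_*$ constant, and
$$r_j(Y)=d_*c_n^{-1}c_h\,t\qquad(0<j<g).$$
If one of these $r_j$ is constant, then $t\in E$. So assume each has the form $r'_jyd'$ with $d'$ constant. Observation (∗), applied to $V=Y$, gives $d'=d$. Substituting $t=c_0^{-1}d_0Yd$ and cancelling, we obtain
$$r'_j(Y)=d_*c_n^{-1}c_hc_0^{-1}d_0.$$
If $r'_j$ contains $y$, this determines the string $Y$, and thus $t$, from $j$ and $h$. Add these at most $\ell n$ strings to $E$. If every $r'_j$ is constant, we have (b). □

The mirror image of this lemma holds for right offcuts.

### 3.2 Skeletons

Put
$$N=|\Sigma|^\ell,\qquad T=2k(\kappa+3)+1,\qquad A=2(T+2)N,$$
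and compute an integer $D\ge A$ with
$$\sum_{j>D}2^{\,2-(j-A)/(\ell A)}\le 1/T.\tag{2}$$

Let $F(s)$ be the set of hole-free factors of $s^\circ$ of length $\ell$. Let $G(s)$ be the directed graph on $F(s)$ with an edge labelled $a$ from $f$ to $f'$ whenever $f'$ is a suffix of $fa$. A *component* means a strongly connected component.

A *left gate* for $G(s)$ is a string $u\in\Sigma^+$ of length at least $5\ell D$ that ends in $\vartheta\eta$, where

- $|\vartheta|=2D$, and $\vartheta$ has no period $\le D$;
- $|\eta|=D$;
- all factors of $\vartheta\eta$ of length $\ell$ lie in one component of $G(s)$.

A *right gate* is defined symmetrically.

**Definition** A string $s$ is a *skeleton* if either $s\in\Sigma^+$, or $s=u\sigma v$ where $\sigma$ contains a hole, $u$ and $v$ are left and right gates for $G(s)$, and $F(u\sigma'v)\subseteq F(s)$ for some $\sigma'\in\Sigma^*$ of length at most $N$. A string is *$B$-simple* if it is a product of at most $B$ powers of strings of length at most $B$.

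**Lemma 3.4** *One can compute $B$ such that every $w\in\Sigma^+$ results from a $B$-simple skeleton with pairwise distinct holes by replacing the holes with nonempty strings.*

*Proof.* In this proof "simple" means $B'$-simple for some $B'$ computable from $\ell,N,D$. Gates refer to $G(w)$.

Suppose every factor of length $2D$ of some string has a period $\le D$. Consecutive such factors overlap in $2D-1$ letters, so by the theorem of Fine and Wilf [FW65] they have the same least period. The whole string then has this period or is shorter than $2D$. In either case it is simple.

Now take a prefix of $w$ none of whose proper prefixes is a left gate. Remove its first $5\ell D$ and last $\ell$ letters. The remainder is a walk in $G(w)$, so it splits into at most $N$ pieces, each staying in one component. The preceding paragraph applies to each piece without its last $D$ letters, since otherwise we would find a gate. Hence the prefix is simple. The same holds for suffixes and right gates.

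It follows that $w$ itself is simple unless $w=uw'v$, where $u$ is the shortest prefix that is a left gate and $v$ is the shortest suffix that is a right gate. In that case $u$ and $v$ are simple. Keep $u$, $v$ and one occurrence in $w^\circ$ of each member of $F(w)$. Replace each maximal remaining stretch by its own hole. The resulting string $s$ is simple, and $F(s)=F(w)$. To obtain $\sigma'$, delete closed walks from $w'$ until at most $N$ letters remain. □

### 3.3 Filling the holes

A string with holes may be missed by $Q$ even though all its instances are matched, as in Angluin's example. For skeletons this cannot happen.

**Lemma 3.5** *If $C$ is a context, $s$ is a skeleton and $Q$ misses $C[s]$, then $Q$ misses $C[w]$ for some $w\in\Sigma^+$.*

*Proof.* We may assume that $s=u\sigma v$ contains a hole. Write $u=u_0\eta$ and $v=\eta'v_0$ with $|\eta|=|\eta'|=D$. Thus $u_0$ ends in $\vartheta$. Let $f$ be the vertex formed by the last $\ell$ letters of $u_0$.

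The component of $f$ is not a single cycle, because $\vartheta$ has no period $\le N$. So in any $N$ consecutive steps along $\eta$ there is a step at which another edge of the component can be taken. For $i=1,\ldots,T$, choose a closed walk at $f$ whose label $b_i$ first disagrees with $\eta$ at a position in $(iN,(i+1)N]$. We can arrange that $|b_i|\le(T+2)N$. Put $\alpha=b_1b_2$ and $\beta=b_2b_1$. These label closed walks at $f$, they are distinct, and they have the same length, at most $A$.

For a large integer $R$, define the random string
$$w=u_0\,(b\,\gamma\,\mu_1\cdots\mu_\ell)\,\eta\sigma'\eta'\,(\gamma'b')\,v_0.$$
Here $b$ is uniform in $\{b_1,\ldots,b_T\}$, and $\gamma$ is a product of $R$ blocks, each uniform in $\{\alpha,\beta\}$. The strings $b',\gamma'$ are constructed symmetrically from the right gate. All choices are independent. The *markers* are
$$\mu_i=\beta\alpha^{R'+2i}\beta,$$
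where $R'$ is the largest possible number of letters of $C[w]$ outside the displayed powers of $\alpha$. For fixed $C$ and $s$ we have $|w|=O(R)$. Since we have only inserted closed walks into $u\sigma'v$, we also have $F(w)\subseteq F(s)$.

*Claim 1.* Each marker occurs in $C[w]$ only at its $n$ displayed places.

(Proof of Claim 1) Call a maximal factor with period $|\alpha|$ a run. As $\beta\ne\alpha$, the power in $\mu_i$ extends by fewer than $|\alpha|$ letters on each side to a run strictly inside $\mu_i$. The length of this run determines $i$. Distinct runs overlap in fewer than $|\alpha|$ letters. Hence every other run of $C[w]$ is shorter than $R'+2|\alpha|$, which is too short to be the run of a marker. This proves the claim.

Suppose $q\in Q$ matches $C[w]$. There are fewer than $\ell$ boundaries between symbols of $q$, so some $\mu_i$ is never cut by a boundary. Write $w=\bar u\mu_i\bar v$. By Claim 1, replacing $\mu_i$ by a new hole $\xi$ in the values gives a match
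$$q(Y,Z)=C[\bar u\xi\bar v].$$
If all its left offcuts are prefixes of $u$ and all its right offcuts are suffixes of $v$, Lemma 3.2 shows that $q$ matches $C[s]$, a contradiction.

So suppose that a left offcut $t$, say of $Z$, is not a prefix of $u$. Right offcuts are treated in the same way. The string $t$ includes the first disagreement of $u_0b$ with $u$. This has two consequences: $t$ determines $b$, and $t^\circ$ contains $\vartheta$. In particular Lemma 3.3 applies.

*Claim 2.* Alternative (b) is impossible.

(Proof of Claim 2) Otherwise $r$ matches $C[\bar u\xi\bar v]$ with the value $YdZ$, whose offcuts are shorter than $\ell$. By Lemma 3.2, $r$ matches $C[s]$ with a value containing $s^\circ$ and at least one more letter on each side. The string $d$ is a suffix of $t$ shorter than $\ell$, so it is a factor of a member of $F(w)\subseteq F(s)$. The new value therefore has the form $Y'dZ'$ with $Y',Z'$ nonempty. Thus $q$ matches $C[s]$, a contradiction.

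The set $E$ is independent of the random choices, and each possible $t$ determines $b$. So, for a given $q$, alternative (a) has probability at most $\kappa/T$. For alternative (c), put $j=|t|-|u_0|>\ell$.

*Claim 3.* Over all random choices, at most one $t$ satisfies (c) with $j\le D$.

(Proof of Claim 3) We have $|Y|\ge|t|/\ell\ge4D$. Let $r_0$ end in $yd$ with $d$ constant. From $r_0(Y)=c_0t$ we see that $Y$ contains $\vartheta$, ending $j-|d|$ letters before the end of $Y$. Two occurrences of $\vartheta$ in a string cannot be at a distance between $1$ and $D$.

Suppose $y$ occurs $i\ge2$ times in $r_0$. The first occurrence of $Y$ lies inside $c_0u_0$, starts at a fixed place, and has length $j/i$ plus a constant. So $\vartheta$ occurs in the fixed string $c_0u_0$ at position $\mathrm{const}-(1-1/i)j$. This is possible for at most one $j\le D$. That value determines $Y$ and hence $t$.

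Otherwise $y$ occurs in $r_g$. The last occurrence of $Y$ ends at a fixed place in $v_0c_n$, and its last $3D$ letters lie in that string. So $\vartheta$ occurs in $v_0c_n$ at position $\mathrm{const}-j$, and again $j$ is unique. The $j-|d|$ letters following this occurrence, together with $d$, are the last $j$ letters of $t$. This proves the claim.

*Claim 4.* For large $R$, alternative (c) with $j>D$ has probability at most $2/T$.

(Proof of Claim 4) Fix $b,b'$ and $j$. This fixes $|Y|$ and the positions in $c_0wc_n$ of the occurrences of $Y$ in $r_0(Y)$ and $r_g(Y)$. These are disjoint, and there are at least two. The string $r_0(Y)$ covers at least $\min(j-A,R|\alpha|)$ letters of $\gamma$. Hence one occurrence of $Y$ contains at least
$$\min\Bigl(\frac{j-A}{\ell A},\frac R\ell\Bigr)-2$$
whole blocks of $\gamma$. Condition on all other random blocks. A second occurrence of $Y$ is then fixed, and it prescribes these blocks. Summing over $j$ and using (2), the probability is at most $1/T+|w|\,2^{2-R/\ell}$. The second term tends to zero, which proves the claim.

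We now sum over the $k$ patterns and the two sides. The probability that some member of $Q$ matches $C[w]$ is at most $2k(\kappa+3)/T<1$. □

### 3.4 The decision procedure

*Proof of Theorem 3.1.* Let $x_1,\ldots,x_m$ be the variables of $p$. We claim that $L(p)\not\subseteq L(Q)$ iff $Q$ misses $p(s_1,\ldots,s_m)$ for some $B$-simple skeletons $s_1,\ldots,s_m$.

If $Q$ misses $p(w_1,\ldots,w_m)$ with $w_i\in\Sigma^+$, apply Lemma 3.4 to each $w_i$, using disjoint sets of holes. A match of $p(s_1,\ldots,s_m)$ would give a match of $p(w_1,\ldots,w_m)$. Conversely, Lemma 3.5 replaces the skeletons one at a time by strings over $\Sigma$, with the other values included in the context.

Up to renaming holes, there are finitely many choices of the strings whose powers form $s_1,\ldots,s_m$. Fix one choice and regard the exponents as variables over the natural numbers. The statement that position $i$ carries a given letter is then definable in Presburger arithmetic, both for each $s_j$ and for $p(s_1,\ldots,s_m)$. Being a skeleton is definable, since it involves only positions and factors of bounded length. A match with $q$ is definable as well. The lengths $|Y|,|Z|$ determine linearly where each symbol of $q$ begins, and we require that the constants are correct and that corresponding positions of equal variables agree.

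The claim thus reduces non-containment to finitely many Presburger sentences, which are decidable. □

**Corollary 3.6** *For all $\Sigma$ and $k$, a $k$-minl for two-variable patterns is computable. Hence unions of at most $k$ two-variable pattern languages are consistently and conservatively inferable.*

*Proof.* Patterns longer than every string of $S$ can be dropped from a cover of $S$. Finitely many covers remain, up to renaming variables. Compare them by Theorem 3.1 and take a minimal one. Then apply Lemma 2.2. □

If empty substitutions are allowed, a pattern defines a finite union of ordinary pattern languages with no more variables, possibly together with the empty string. So containment and equivalence are also decidable for finite unions of erasing two-variable pattern languages.

## 4 Hardness of minimal unions for two-variable patterns

In this section we show that no assumption of a large alphabet extends the polynomial time result from one variable to two.

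**Theorem 4.1** *Fix $k\ge4$ and $\Sigma$ with $|\Sigma|\ge5$. Finding a $k$-minl for two-variable patterns is NP-hard. Hence, unless $\mathrm P=\mathrm{NP}$, unions of at most $k$ two-variable pattern languages are not polynomial time inferable.*

### 4.1 Residues

For a fixed set $Q$, the *residue* of a pattern $r$ is $L(r)-L(Q)$. The following lemma, also used in Section 5, lets us tie down all but one member of a minimal union.

**Lemma 4.2** *Let $Q$ be a finite set of $m$-variable patterns, let $k>|Q|$, and suppose that $L(Q)\cap a^+=\emptyset$ for some letter $a$. There are a finite set $S_0$ and a number $n_0$ with the following property. Let $S$ be a finite nonempty set of strings longer than $n_0$ that is the residue of some $m$-variable pattern. Then in every $k$-minl of $S_0\cup S$, exactly one member matches a string of $S$, and its residue is $S$.*

*Proof.* Let $k'$ be the least number of $m$-variable patterns defining $L(Q)$. Form $K$ by adding $k-1-k'$ powers of $a$ to $L(Q)$. A nonconstant pattern matching a power of $a$ matches infinitely many, so each added string needs its own constant pattern. Thus the least number of $m$-variable patterns defining $K$ is $k-1$.

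Let $S_0$ be a characteristic subset of $K$ that includes the added strings. Call a pattern *short* if it is no longer than the longest string of $S_0$. There are finitely many short patterns up to renaming. Let $n_0$ bound the lengths of the strings in $S_0$ and in all finite sets of the form $L(r)-K$ with $r$ short.

Let $H$ be a $k$-minl of $S_0\cup S$. Then $L(H)\supseteq K\cup S$. By assumption $K\cup S$ is defined by $k$ patterns, so $L(H)=K\cup S$. By the choice of $n_0$, every short member of $H$ has its language inside $K$. The short members cover $S_0$, so they define $K$, and there are at least $k-1$ of them. The one remaining member covers $S$. It is not short, so it matches none of the added strings, and its residue is $S$. □

### 4.2 A problem on strings

A *template* is a string over $\{a,b,?\}$ in which every $?$ has $b$ on both sides. A *filling* replaces each $?$ by $ab$ or $ba$. Given offsets $\delta_1,\ldots,\delta_T$, an integer $i$ is a *hit* of a filling if all positions $i+\delta_t$ carry $a$.

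**Lemma 4.3** *There are fixed natural numbers $T,C_1,\ldots,C_T,E_1,\ldots,E_T$ for which the following is NP-hard. Given a template and positive integers $\delta,n$ in unary, decide whether some filling has at least $n$ hits for the offsets $\delta_t=C_t+E_t\delta$.*

*Proof.* We start from bounded tiling with a fixed tile set that simulates a nondeterministic machine for SAT, with the first row and the border prescribed (see [EB97]). Write the rows one after another and encode tiles by $\nu$ bits. This gives a fixed set $\{\omega_1,\ldots,\omega_g\}$ of quadruples of $\nu$-bit strings for which the following is NP-hard. We are given a width $W$ and cells $1,\ldots,n+W+1$, some with prescribed values. We must complete the values so that, for every $s\le n$, the cells $s,s+1,s+W,s+W+1$ carry some $\omega_j$.

Divide the positions into *slots* of length $3\nu+2$. A slot represents a $\nu$-bit string by having $a$ at its position $3i-1$ if bit $i$ is $0$, and at position $3i$ if bit $i$ is $1$. Cell $s$ is represented in slot $3gs$, with a $?$ occupying the two positions of each unprescribed bit.

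The offsets consist of $g$ *parts* and an *anchor*. Part $j$ is the set of positions that carry $a$ when slots
$$j,\quad j+3g,\quad j+3gW,\quad j+3gW+3g$$
represent $\omega_j$. The anchor consists of positions $2,3,4$ of slot $2g+1$. With $\delta=3gW(3\nu+2)$, the offsets have the required form.

For each $s\le n$ and $j\le g$, shift the offsets by $3gs-j$ slots. Part $j$ lands on the cells $s,s+1,s+W,s+W+1$. Modulo $3g$, the other parts land in slots $\pm1,\ldots,\pm(g-1)$, and the anchor lands in one of the slots $g+1,\ldots,2g$. Write $a$ at the positions of these other parts and of the anchor. Write $b$ at every position still undefined.

In any filling, $aaa$ occurs only at the shifted anchors. So every hit is one of the shifts $(s,j)$. That shift is a hit exactly when the four cells carry $\omega_j$. Each $s$ contributes at most one hit, so there are $n$ hits iff all constraints hold. □

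### 4.3 The reduction

*Proof of Theorem 4.1.* Let $a,b,\#,\natural,\diamond$ be distinct letters. We build patterns in $x,y$ all but five of whose instances lie in one fixed pattern language. Three of the five instances form the sample. The other two test a filling.

**The header.** The *sample pairs* of values for $(x,y)$ are $(a,a),(aa,a),(a,aa)$. The *test pairs* are $(b,a),(a,b)$. Call these five pairs *good*. List pairs $(\tau_j,t_j)$, $1\le j\le J$, each consisting of a pattern and a string, as follows.

- First, for each of the four pairs $(X,Y)\in\{a,aa,b\}^2$ that are not good, take $(\#x\#y\#a,\ \#X\#Y\#)$.
- Then, for each $v\in\{x,y\}$ and each nonempty $t\notin\{a,aa,b\}$ whose nonempty proper prefixes are in $\{a,aa,b\}$, take $(evea,\ et)$. Here $e\in\{\#,\natural\}$ is chosen different from the last letter of $t$.

A *stuttering* of a string doubles some, possibly none, of its occurrences of letters other than $a$. Inspection of the list gives three facts.

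1. If $(X,Y)$ is not good, some $\tau_j(X,Y)$ begins with $t_j$.
2. If $(X,Y)$ is good, then $\tau_j(X,Y)$ and $t_j$ are incomparable for every $j$.
3. For a sample pair, they remain incomparable when each is stuttered.

Define
$$h_0=\diamond a,\qquad h_j=h_{j-1}\,t_j\,b\,h_{j-1}\,\tau_j,\qquad h=h_J.$$
Under a good pair, $\diamond a$ occurs exactly $2^J$ times in $h$. If $2^\nu$ is the largest power of two dividing $i$, the $i$-th occurrence is followed by $\tau_1\cdots\tau_\nu$. If $i<2^J$, this is followed by $t_{\nu+1}b$ and the next occurrence.

**The fixed patterns.** Take the constants of Lemma 4.3 and an integer $M$ larger than all $C_t,E_t$. With indices taken cyclically, put
$$e_t=M+E_t-E_{t+1},\qquad f_t=M+C_t-C_{t+1}.$$
Let $Q$ consist of
$$\begin{aligned}
q_0&=\diamond a\,z_1\,b\,{\diamond}a\,z_1z_2,\\
q_1&=h(b,a)\,z_1\,\#\prod_{t=1}^T\bigl(z_1z_2^{e_t}b^{f_t}\bigr),\\
q_2&=h(a,b)\,z_1\,\#\,z_2^T.
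\end{aligned}$$
Lemma 4.2 applies to $Q$ and gives $S_0$ and $n_0$.

**The sample.** Take an instance of Lemma 4.3, and pad the template at both ends with more than $M(\delta+1)+n_0$ letters $b$. All fillings have the same length $L$ and the same number $n_a$ of letters $a$. We may assume $n_a\ge n$. Put $P=L+M(\delta+1)$.

An *arrangement* is a pattern $h\,U\,\#\,V$ such that

- $U$ is the template with each $?$ replaced by $xa$ or $ax$;
- $V\in\{a,x,y\}^{TP}$ has exactly $T(P-n_a)$ occurrences of $x$ and $Tn$ occurrences of $y$.

All arrangements yield the same three strings under the sample pairs. Let $S$ be the set of these strings. It is computable in polynomial time.

*Claim 1.* No stuttering of a string in $S$ lies in $L(Q)$. For an arrangement $r$, the only member of $Q$ that can match $r(b,a)$ is $q_1$, and the only one that can match $r(a,b)$ is $q_2$.

(Proof of Claim 1) Suppose $q_0$ matches one of these strings, and its second displayed $\diamond a$ is the $(i+1)$-st occurrence of $\diamond a$. Let $2^\nu$ be the largest power of two dividing $i$. The first copy of $\diamond a z_1$ contains the $i$-th occurrence followed by $\tau_1\cdots\tau_\nu t_{\nu+1}$, instantiated and possibly stuttered. The second copy places the same text after the $2i$-th occurrence. But that occurrence is followed by $\tau_1\cdots\tau_{\nu+1}$, instantiated and possibly stuttered. Each $\tau_j$ ends in $a$, and $a$ is never doubled. Counting letters $a$ therefore aligns $t_{\nu+1}$ with $\tau_{\nu+1}$, contrary to fact 2 or 3.

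The assertions about $q_1$ and $q_2$ follow by inspecting the instance of $\tau_1=\#x\#y\#a$ after the second $\diamond a$.

*Claim 2.* Every two-variable pattern $r$ with residue $S$ is an arrangement, up to renaming.

(Proof of Claim 2) Fix a match of $r$ with each string of $S$. If some value contained a letter other than $a$, doubling that letter would give a proper stuttering in $L(r)$. It lies outside $L(Q)$ by Claim 1. It lies outside $S$ because it has too many letters other than $a$. Hence all values lie in $a^+$, and all other letters of the sample strings are constants of $r$.

The first copy of $\tau_1$ gives two maximal blocks of letters $a$ whose lengths in the three sample strings are $(1,2,1)$ and $(1,1,2)$. Each must come from a single variable of $r$. These variables are distinct, so we may call them $x$ and $y$. A block with lengths $(l,l+i,l+j)$ must now come from $l$ symbols, of which $i$ are $x$ and $j$ are $y$. Every variable occurrence in $h$ forms a block by itself. Therefore $r$ is an arrangement.

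*Claim 3.* For given $U$, some arrangement $r=hU\#V$ has residue $S$ iff the filling $\hat U=U(b,a)$ has at least $n$ hits.

(Proof of Claim 3) By fact 1 and the definition of $h$, the pattern $q_0$ matches every instance of $r$ under a pair that is not good. By Claim 1, the residue is thus $S$ exactly when $q_1$ matches $r(b,a)$ and $q_2$ matches $r(a,b)$.

In the first match, the unique $\#$ after the header forces $z_1=\hat U$. Lengths force $|z_2|=\delta$. The $T$ copies of $\hat U$ use all letters $a$ of $V(b,a)$, so $z_2=b^\delta$. The $t$-th copy starts after
$$(t-1)P+\delta_1-\delta_t$$
positions of $V$. Thus the first match says exactly that the positions of $V$ not carrying $x$ are the positions of the letters $a$ in these copies. Because of the padding, those of the $t$-th copy lie in the $t$-th block of length $P$.

The second match says that the positions of $y$ form $n$ full congruence classes modulo $P$. Given the first match, the class of $j\in\{1,\ldots,P\}$ is free of $x$ iff $\hat U$ carries $a$ at $j-\delta_1+\delta_t$ for all $t$, that is, iff $j-\delta_1$ is a hit. Every hit arises in this way. So a suitable $V$ exists iff there are at least $n$ hits.

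To decide the instance, obtain a $k$-minl $H$ of $S_0\cup S$. Accept iff some member of $H$ is an arrangement whose filling has at least $n$ hits. This test takes polynomial time and never accepts wrongly. If a suitable filling exists, then $S$ is a residue by Claim 3. Lemma 4.2 gives a member of $H$ with residue $S$, and by Claims 2 and 3 we accept. The statement about inference follows from Lemma 2.2. □

## 5 Three-variable patterns

With a third variable, a pattern can skip a prefix and a suffix and still compare two factors between them. We show that this makes Theorem 3.1 and Corollary 3.6 optimal in the number of variables.

**Theorem 5.1** *Let $|\Sigma|\ge2$.*

*(a) There is a finite set $Q'$ of three-variable patterns for which $L(p)\subseteq L(Q')$ is undecidable, even when $p$ has only one variable occurrence.*

*(b) There is $k_0$ such that, for all $k\ge k_0$ and $m\ge3$, no algorithm finds a $k$-minl for $m$-variable patterns. Hence no consistent, conservative machine infers these unions with hypotheses from the class.*

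*Proof.* We use machines with one register holding a positive integer. Each instruction relates the old value $n$ to the new value $n'$ by $n'=\alpha n+\beta$ or by $n=\alpha n'+\beta$, with fixed $\alpha\ge1$ and $\beta\ge0$. A machine specifies its initial and final instructions, and which instructions may follow each other.

Such machines simulate two-counter machines by storing $5\cdot2^i3^j$ [Min67]. Non-divisibility by $\alpha\in\{2,3\}$ is checked by an instruction $n=\alpha n'+\beta$ with $0<\beta<\alpha$, followed by its inverse.

Let $U_0,U_1$ be disjoint, recursively enumerable, recursively inseparable sets. Choose machines $M_0,M_1$ and an increasing computable function $\varphi$ such that $M_b$ has an accepting run from $\varphi(i)$ iff $i\in U_b$.

**Transcripts.** Give the instructions of the two machines distinct labels $6,\ldots,E$, and add labels $1,\ldots,5$. Label $2$ may precede the initial instructions of $M_0$, and label $1$ may follow its final ones. Label $1$ may precede the initial instructions of $M_1$, and label $3$ may follow its final ones. Labels $1$ and $2$ carry the relation $n'=n$. Labels $4$ and $5$ have no predecessors or successors.

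Put $\langle n\rangle=0^{3n+2}$. A *transcript* is a string
$$\langle n_1\rangle1^{e_1}\langle n_2\rangle1^{e_2}\cdots\langle n_t\rangle1^{e_t}0$$
with positive $n_j$, in which $e_{j+1}$ may follow $e_j$ and the relation of $e_j$ holds between $n_j$ and $n_{j+1}$. We require its labels to be either $2$, instructions of $M_0$, and $1$ (*type 0*), or $1$, instructions of $M_1$, and $3$ (*type 1*).

**The fixed patterns.** Write $\langle\alpha x+\beta\rangle$ for $0x^{3\alpha}0^{3\beta+1}$. Let $\triangleright$ stand for either $y1$ or the empty string. Let $Q$ consist of the following patterns, together with all patterns obtained from them by erasing some of $x,y,z$ throughout.

1. $ycz$ for letters $c\notin\{0,1\}$; $\ y1^{E+1}z$; and $y01^e0$ for $6\le e\le E$.
2. $y10x^31z$, $\ y10x^3001z$ and $y1001z$.
3. $y01^e\langle x\rangle1^{e'}0z$ whenever label $e'$ may not follow label $e$; $\ \langle x\rangle1^e0y1z$ for $3\le e\le E$; and $y1x0100z$.
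4. For each label $e$ with relation $n'=\alpha n+\beta$, and $0\le\gamma<\alpha+\beta$,
$$\triangleright\langle x\rangle1^e\langle\alpha x+\beta\rangle0z,\qquad y\langle x+1\rangle1^e\langle\alpha x+\gamma\rangle1z.$$
5. For each label $e$ with relation $n=\alpha n'+\beta$, and $0\le\gamma<\alpha+\beta$,
$$y0\langle\alpha x+\beta\rangle1^e\langle x\rangle1z,\qquad \triangleright\langle\alpha x+\gamma\rangle1^e\langle x+1\rangle z.$$

When a repeated $x$ takes a value in $0^*$, these patterns describe the following faults. Group 1 describes foreign letters, oversized labels and last labels above $5$. Group 2 describes inner blocks of zeros that encode no positive integer. Group 3 describes illegal successors, an illegal first label when there are several labels, and a label $1$ that is neither first nor last. Group 4 describes $n'>\alpha n+\beta$ and $n'<\alpha n+\beta$. The latter is equivalent to $n'=\alpha j+\gamma$ for some $0\le j<n$ and $0\le\gamma<\alpha+\beta$. Group 5 is symmetric.

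*Claim 1.* A shortest transcript with given type and initial value is not in $L(Q)$.

(Proof of Claim 1) It has none of the faults, so we need only exclude a repeated $x$ whose value contains $1$. In each pattern concerned, some $x^3$ directly follows $10$ or an initial $0$. Hence the value of $x$ begins with $0$. If it contains $1$, then the value of $x^2$ contains a factor $01^e0^j1$ starting in its first half, and the value of $x^3$ contains this factor twice. Some label then occurs twice with the same following register value, and the transcript can be shortened. This proves the claim.

For $n=\varphi(i)$ put
$$p_0=\langle n\rangle11x10,\qquad p_1=\langle n\rangle1x110,\qquad S=\{\langle n\rangle1^40,\ \langle n\rangle1^50\}.$$
Inspection of the constants of $Q$ shows that
$$L(Q)\cap\bigl(0^+\cup0^+1^40^+\cup0^+1^50^+\bigr)=\emptyset.\tag{3}$$
An instance of $p_b$ without faults is either in $S$ or a transcript of type $b$ starting from $n$. Every such transcript is an instance of $p_b$. Therefore the residue of $p_b$ contains $S$, and by Claim 1 it equals $S$ iff $i\notin U_b$. Taking $Q'=Q\cup\{y01^40,\ y01^50\}$ and $p=p_0$ proves (a).

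*Claim 2.* If a pattern $r$ has residue $S$, then $p_0\preceq r$ or $p_1\preceq r$.

(Proof of Claim 2) In a match of $r$ with a string of $S$, no value contains $0$, since by (3) doubling that letter would give a further string in the residue. So $r=\langle n\rangle r'0$, where $r'$ matches both $1^4$ and $1^5$.

Some variable occurs exactly once in $r'$. Otherwise the occurrence counts, whose sum is at most four, would have a common divisor greater than one, and $r'$ could not match strings of both lengths. It follows that $\langle n\rangle1^jx1^{3-j}0\preceq r$ for some $0\le j\le3$. If $j=0$, substitute $01$ for $x$, and if $j=3$, substitute $10$. By (3), either gives a further string in the residue. Hence $j\in\{1,2\}$, which proves the claim.

Let $k>|Q|$, take $S_0$ from Lemma 4.2 with $a=0$, and suppose that a $k$-minl is computable. As $U_0$ and $U_1$ are disjoint, $S$ is always the residue of $p_0$ or of $p_1$. For all sufficiently large $i$, we can thus compute a $k$-minl of $S_0\cup S$ and select its unique member $r$ that matches a string of $S$. Its residue is $S$.

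If $i\in U_b$, then $p_b\preceq r$ is impossible, because the residue of $p_b$ is larger than $S$. By Claim 2, the decidable condition $p_1\preceq r$ therefore holds for all large $i\in U_0$ and fails for all large $i\in U_1$. This contradicts recursive inseparability. The last assertion of (b) follows from Lemma 2.2. □

## 6 Discussions

We have studied how far inference of unions by minimal hypotheses extends when variables may be repeated. Unless $\mathrm P=\mathrm{NP}$, one variable is the most for which a large alphabet can give polynomial time inference for every $k$. Two variables are exactly the most for which containment in unions is decidable and minimal unions are computable for every $k$. The lower bounds concern the criterion of [ASO94], with consistent and conservative hypotheses taken from the class. All these classes remain identifiable in the limit by Wright's theorem.

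Several questions remain. We have not tried to make the procedure of Section 3 efficient, and the complexity of the containment problem is open. Theorem 4.1 leaves out alphabets of at most four letters and the values $k\le3$. The case $k=1$ is Angluin's problem of finding a descriptive two-variable pattern, studied by Ko and Hua [KH87], and our reduction does not settle it. Finally, the bound $k_0$ in Theorem 5.1 grows with the alphabet. We do not know whether minimal unions of three-variable patterns become computable when the alphabet is much larger than $k$.
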